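# Edge-Seeded Estimate-and-Subtract for Dense Random Chirp Mixtures: The Optimal Small-Sweep Threshold for Every Bounded Power Profile

Claude

*Autonomous unpublished manuscript*

**Abstract.** When many chirps share one record, each raises the acquisition threshold of the others. This paper determines which components of a dense random mixture can be acquired. The model has $N$ samples in white Gaussian noise and $p\sim\alpha N/\ln N$ unaliased, off-grid chirps with independent uniform frequencies, rates and phases. Each chirp sweeps at most a fraction $\kappa$ of the band. The energies are $\gamma\ln N$, with $\gamma$ drawn from any known distribution bounded away from zero and infinity. As $N\to\infty$ and then $\kappa\to0$, for all but countably many $\alpha$, there is an explicit cutoff in power. A fixed-schedule estimate-and-subtract algorithm of cost $N^{5/2}(\ln N)^{O(1)}$ finds almost all components above the cutoff. No estimator, whatever its cost, finds more than a vanishing fraction of those below it. For equal powers the transition is from all to nothing at $p=N\ln(1+\mathrm{SNR})/\ln N$. Reaching it needs no power allocation and no signal design, because a cancellation front started at the band edge can cross the whole band. For finitely many power levels, all of them acquired, a polynomial-time fine stage gives a typical component an asymptotically normal error with the single-component Cramér–Rao covariance.

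## I. Introduction

Separating superimposed linear chirps is the basic task of a radar that observes several accelerating targets, and of a satellite receiver that observes several simultaneous bursts. The usual receiver locates a peak of a dechirp–FFT bank, subtracts the fitted chirp, and repeats. It can fail in two ways. Under *masking*, the components not yet removed raise the floor of the bank until no true peak stands out. Under *error propagation*, imperfect subtractions corrupt the later searches.

For one component, the threshold effect and the Cramér–Rao bound (CRB) are classical [2], [3]. Wei *et al.* [1] combine a centered, zero-padded bank with a fixed refinement schedule, and model its threshold through an effective cell count. They leave open how an estimate-and-subtract front end for several chirps interacts with that threshold theory. That question is the subject of this paper.

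Multicomponent chirp estimators include higher-order ambiguity functions [4], sequential least squares [5], atomic-norm minimization [6] and localized kernels [7]. These works do not locate the threshold when the number of components grows with the record. On a grid, chirps form incoherent dictionaries [8], and general results for such dictionaries recover order $N/\ln N$ random atoms without a sharp constant [9].

Sharp constants are known in coding theory, where the signal can be designed. Successive cancellation reaches Gaussian capacity for sparse superposition codes when the powers decay geometrically [10]. With equal powers, capacity is reached by building *spatial coupling* into the code [11], [12]. Related constructions exist for sampling [13], multiple access [14] and layered transmission [15]. For an unstructured Gaussian matrix and equal powers, the optimal estimator has an all-or-nothing transition [16], and there is evidence that efficient algorithms cannot reach it [17].

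An estimator of chirps chooses neither the powers nor the waveforms, so a similar computational gap might be expected. The starting point here is that unaliased chirps are already spatially coupled. Each occupies a short stretch of the band, and those near the band edge meet little interference along part of their track. Removing them creates a new edge. Since the tracks cross, the order of removal matters, and a sum rule shows that a workable order exists up to the information limit.

The contributions, all for the random model of Assumption 1, are as follows.

1. A polynomial-time estimator acquires the components above an explicit cutoff, for every bounded power profile (Theorem 1). Error propagation is controlled by a convex duality identity, with no contraction hypothesis.
2. A matching converse holds in the small-sweep limit, for all but countably many loads (Theorem 2). It identifies the best possible fraction of acquired components even when complete recovery is impossible.
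3. For finitely many power levels, a fine stage attains the single-component CRB in distribution, throughout the region where Theorem 1 acquires all levels (Theorem 3).

Section II gives the model and Section III the estimator. Section IV states the results, Section V evaluates them, and Section VI concludes. The proofs are in the appendices.

## II. Signal Model and Cutoff

### A. Signal Model

We use the centered time of [1], $t_n=(n-\frac{N-1}{2})/N$ for $n=0,\dots,N-1$. A chirp with centered frequency $\nu$ and rate $\mu$ has *sweep* $s=\mu N$ and instantaneous frequency $\nu+st$. For $\theta=(\nu,s)$, define the unit vector

$$\phi_\theta[n]=N^{-1/2}\exp\{j2\pi N(\nu t_n+\tfrac12 st_n^2)\}.$$

The observation is

$$x=\sum_{i=1}^{p}a_i\phi_{\theta_i}+w,\qquad w\sim\mathcal{CN}(0,I_N).\tag{1}$$

Write $\Lambda=\ln N$. Distances are measured in resolution cells:

$$d(\theta,\theta')=N\max\{|\nu-\nu'|,|s-s'|\}.$$

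**Assumption 1.** Fix a load $\alpha>0$, a sweep bound $\kappa\in(0,\frac14]$, and a nondecreasing *power profile* $\gamma:[0,1]\to[\gamma_-,\gamma_+]\subset(0,\infty)$. These are known to the estimator. There are $p=(\alpha+o(1))N/\Lambda$ independent components. For each one, the following are independent:

- $\theta_i$, uniform on $\Theta=[\kappa,1-\kappa]\times[-\kappa,\kappa]$;
- the phase of $a_i$, uniform on the circle;
- a *rank* $u_i$, uniform on $[0,1]$, which sets $|a_i|^2=\gamma(u_i)\Lambda$.

Thus $\gamma$ is the quantile function of the normalized energies. No track aliases, and two instantaneous frequencies never differ by more than $1-\kappa$.

An *estimator* is any rule, possibly randomized, that maps $x$ to a list of at most $N$ points. It *finds* component $i$ *to accuracy* $\delta$ if some entry is within $\delta$ cells of $\theta_i$.

Unless stated otherwise, limits are as $N\to\infty$ with everything else fixed. The letters $C$ and $c_0$ denote positive constants independent of $N$, and integrals in $t$ run over $[-\frac12,\frac12]$.

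### B. The Cutoff

Define

$$G(u)=\int_0^u\gamma(v)\,dv,\qquad F_\alpha(u)=\ln\bigl(1+\alpha G(u)\bigr)-\alpha u,\tag{2}$$

and let $u_\alpha$ be the largest minimizer of $F_\alpha$ on $[0,1]$. The first term of $F_\alpha(u)$ is the capacity per sample available to the weakest fraction $u$ of the components. The second is the information needed to list them. There are order $N^2$ cells and nearly $N$ components, so each entry of an unordered list costs about $\ln N$ nats.

The load per unit of occupied band is $\bar\alpha=\alpha/(1-2\kappa)$.

**Remark 1 (Uniqueness).** For $u<u'$, the quantity

$$\frac{F_\alpha(u')-F_\alpha(u)}{\alpha}=\int_{G(u)}^{G(u')}\frac{dv}{1+\alpha v}-(u'-u)$$

is strictly decreasing in $\alpha$. Hence no minimizer at one load exceeds a minimizer at a larger load, and the minimizer is unique for all but countably many $\alpha$. When it is unique, continuity gives $u_{\bar\alpha}\to u_\alpha$ as $\kappa\to0$.

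## III. Proposed Estimator

Acquisition consists of a finite sequence of *passes*. A pass is specified by a rectangle $Q\subset\Theta$, a positive step function $g(t)$ with $\int g=1$, and two thresholds $\tau_1<\tau_2$ proportional to $\sqrt\Lambda$. The rectangles, tapers and constants of proportionality depend neither on $N$ nor on the data.

### A. One Pass: A Tapered Dechirp–FFT Bank

Let $g_n\propto g(t_n)$ have average one, and put $\langle y,y'\rangle_g=\sum_n g_ny[n]\overline{y'[n]}$. Then $\|\phi_\theta\|_g=1$, and this norm is equivalent to the Euclidean norm uniformly in $N$.

Let $R=\lceil\Lambda\rceil$ and use the grid of spacing $1/R$ cell on both axes. Cut $Q$ into rectangular *tiles* $T$ with sides between $R$ and $2R$ cells. For coefficients $c$ on the grid points of $Q$, write $\Phi c=\sum_\theta c_\theta\phi_\theta$ and $m_T(c)=\sum_{\theta\in T}|c_\theta|$. The *fit to $y$ at level $\tau$* minimizes the convex function

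$$J(c)=\tfrac12\|y-\Phi c\|_g^2+\sum_T\Bigl(\tau\,m_T(c)+\tfrac12m_T(c)^2\Bigr).\tag{3}$$

The squared term is a mixed-norm penalty of the kind used in [18]. The fit assigns an isolated component of amplitude $b$ a coefficient of modulus about $\frac12(|b|-\tau)_+$. Combining two levels removes this bias, as in firm shrinkage [19].

**Algorithm 1 (Acquisition).** Set $y=x$. For each pass:

1. Compute the fits $\hat c^{(1)}$ and $\hat c^{(2)}$ to $y$ at levels $\tau_1$ and $\tau_2$.
2. For every tile with $m_T(\hat c^{(1)})\ge(\tau_2-\tau_1)/4$, list the coordinatewise median of its grid points, weighted by $|\hat c^{(1)}_\theta|$.
3. Update $y\leftarrow y-2\bigl(\tau_2\Phi\hat c^{(1)}-\tau_1\Phi\hat c^{(2)}\bigr)/(\tau_2-\tau_1)$.

Return the residual $y$ and the list, truncated to $N$ entries.

### B. The Schedule: A Front Started at the Band Edge

The schedule has small parameters $\eta,\xi>0$ and a large integer $M$. Let $u_0$ be the smallest minimizer of $F_{\bar\alpha}(u)-3\eta\bar\alpha u$. Components of rank at most $u_0$ are treated as noise, which gives the floor $\sigma_0^2=1+\bar\alpha G(u_0)$. If $u_0=1$, the schedule is empty.

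Up to a null set, divide $(u_0,1]$ into $K$ intervals of positive length, called *levels*, on each of which $\gamma$ varies by a factor of at most $1+\eta$. Divide $[-\kappa,\kappa]$ into $M$ equal *sweep bins*. A *type* $k$ consists of a level $U_k$ and a bin with center $s_k$. Its least energy, mass and power are

$$\gamma_k=\inf_{U_k}\gamma,\qquad \pi_k=\frac{\bar\alpha|U_k|}{M},\qquad P_k=\frac{\bar\alpha}{M}\int_{U_k}\gamma .$$

Each type has a *front* $f_k$, initially $\kappa$, below which its components have been removed. Fronts move in steps of a length $h\le\kappa/M$ that divides $1-2\kappa$. Let $A$ be the set of *active* types, those with $f_k<1-\kappa$. With $\ell_k(t)=f_k+s_kt$, put

$$\sigma_k^2(t)=\sigma_0^2+\sum_{l\in A}P_l\,\mathbf 1\Bigl\{\ell_l(t)\le\ell_k(t)+\frac{3\kappa}{M}\Bigr\},\qquad W_k=\int\frac{dt}{\sigma_k^2(t)}.\tag{4}$$

The function $\sigma_k^2$ bounds the noise and interference along a track at front $k$.

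**Lemma 1 (Some front can always advance).** Given $\eta$, the following holds for all large $M$. For every position of the fronts with $A\neq\emptyset$, some $k\in A$ has $\gamma_kW_k>1$.

*Proof:* See Appendix A.

Choose such a $k$ and append the pass

$$Q=[f_k,f_k+h)\times(\text{bin of }k),\quad g=\frac{1}{W_k\sigma_k^2},\quad \tau_1^2=(\gamma_k-\xi)\Lambda,\quad \tau_2^2=\gamma_k\Lambda.\tag{5}$$

Advance $f_k$ by $h$, and repeat until no type is active.

### C. Fine Estimation Stage

Let $\operatorname{Peak}(y,\theta_0)$ maximize the untapered magnitude $|\langle y,\phi_\theta\rangle|$ over the grid points within one cell of $\theta_0$. Each list entry $\theta_0$ is refined as follows.

1. Compute $\check\theta=\operatorname{Peak}(x,\theta_0)$ and $\check a=\langle x,\phi_{\check\theta}\rangle$.
2. Run Algorithm 1 on $x-\check a\phi_{\check\theta}$, and let $\hat S$ be the total waveform it subtracts.
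3. Output $\operatorname{Peak}(x-\hat S,\theta_0)$.

### D. Computational Complexity

Applying $\Phi$ or its adjoint takes $O(RN)$ FFTs of length $RN$. The proximal step for the penalty in (3) is a soft threshold within each tile, at a level found by sorting.

After $k$ steps from zero, the accelerated proximal gradient method has objective error at most $2L\|c^*\|^2/(k+1)^2$, where $c^*$ is a minimizer and $L\ge\|\Phi\|^2$ [20]. Parseval's identity on each branch allows $L=CR^2N$. Also $\|c^*\|^2\le2J(0)=\|y\|_g^2$. Hence

$$J(\hat c)-\min J\le CR^2N\|y\|^2/k^2.\tag{6}$$

Acquisition uses $k=\lceil R^2\sqrt N\rceil$ and costs $N^{5/2}\Lambda^{O(1)}$ arithmetic operations. The fine stage uses $k=R^2N$ and costs $N^4\Lambda^{O(1)}$ for the whole list.

## IV. Theoretical Analysis

Assumption 1 is in force throughout.

### A. Acquisition Threshold

An *ideal residual* is a vector

$$y^\circ=w+\sum_ib_i\phi_{\theta_i},\qquad b_i=a_iB(\theta_i,u_i),$$

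where $B$ is a deterministic function with values in $[0,1]$. The next lemma controls error propagation. Its error term $e$ may depend on the data in any way.

**Lemma 2 (Stability of one fit).** Let $y^\circ$ be an ideal residual, and let $\tau^2=\chi\Lambda$ with

$$\limsup_N\ \sup_{\theta\in Q}\mathbb E|\langle y^\circ,\phi_\theta\rangle_g|^2<\chi.\tag{7}$$

Let $\hat c$ be the exact or computed fit to $y^\circ+e$ at level $\tau$, where $\mathbb E\|e\|^2=o(N)$. Put $\beta_i=\frac12(1-\tau/|b_i|)_+\,b_i\,\mathbf 1\{\theta_i\in Q\}$.

(a) $\mathbb E\|\Phi\hat c-\sum_i\beta_i\phi_{\theta_i}\|^2=o(N)$.

(b) Fix $\vartheta,\delta>0$, and call a tile *heavy* if $m_T(\hat c)\ge\vartheta\sqrt\Lambda$. The following hold with $o(p)$ exceptions in expectation. Each heavy tile contains a component with $\beta_i\neq0$. Each component with $|\beta_i|\ge2\vartheta\sqrt\Lambda$ is alone in a heavy tile whose weighted median is within $\delta$ cells of it.

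*Proof:* See Appendix B.

**Theorem 1 (Acquisition above the cutoff).** For every $\varepsilon>0$ there is a schedule, depending only on $(\alpha,\gamma,\kappa,\varepsilon)$, for which Algorithm 1 has the following properties for each fixed $\delta>0$ and all large $N$.

(i) In expectation, at most $\varepsilon p$ components of rank above $u_{\bar\alpha}$ are not found to accuracy $\delta$.

(ii) Apart from at most $\varepsilon p$ entries in expectation, the list entries are within $\delta$ cells of distinct components.

(iii) The final residual satisfies $\mathbb E\|y-y^\circ\|^2=o(N)$ for an ideal residual with $\alpha\,\mathbb E[\gamma(u_1)B(\theta_1,u_1)^2]\le\alpha G(u_{\bar\alpha})+\varepsilon$.

If $\gamma$ takes finitely many values and $u_{\bar\alpha}=0$, one schedule achieves all this with $o(p)$ in place of $\varepsilon p$ and with $y^\circ=w$.

*Proof:* See Appendix C.

### B. Optimality of the Threshold

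**Theorem 2 (No acquisition below the cutoff).** Suppose $F_\alpha$ has a unique minimizer. For every $\varepsilon>0$ there is $\kappa_0>0$ with the following property. For each fixed $\kappa\le\kappa_0$ and all large $N$, every estimator finds, in expectation, at most $\varepsilon p$ of the components of rank below $u_\alpha$ to accuracy one cell.

*Proof:* See Appendix D.

By Remark 1 and the two theorems, the largest expected fraction of components that can be found tends to

$$1-u_\alpha\qquad(N\to\infty,\ \text{then }\kappa\to0),\tag{8}$$

and Algorithm 1 comes arbitrarily close to it. In this limit, exhaustive joint search has no advantage over estimate-and-subtract.

### C. CRB Efficiency

The large-$N$ bounds for component 1 alone in noise are [1], [3]

$$\mathrm{CRB}_\nu=\frac{3}{2\pi^2|a_1|^2N^2},\qquad \mathrm{CRB}_\mu=\frac{90}{\pi^2|a_1|^2N^4}.$$

**Theorem 3 (Single-component accuracy).** Suppose $\gamma$ takes finitely many values and $u_{\bar\alpha}=0$, and use the last schedule of Theorem 1. Let $(\hat\nu,N\hat\mu)$ be the refinement of the list entry nearest to $\theta_1$. Then

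$$\left(\frac{\hat\nu-\nu_1}{\sqrt{\mathrm{CRB}_\nu}},\ \frac{\hat\mu-\mu_1}{\sqrt{\mathrm{CRB}_\mu}}\right)\longrightarrow\mathcal N(0,I_2)\quad\text{in distribution.}$$

*Proof:* See Appendix E.

**Remark 2 (Scope).** Theorems 1 and 3 hold for every fixed $\kappa\le\frac14$. Only the converse needs small $\kappa$. Theorem 3 makes no claim about mean-squared error, since a vanishing fraction of components may be missed. The number of passes grows as $\kappa$ or the margin to the threshold shrinks, and the error terms decay only logarithmically. No finite-length performance is claimed.

## V. Numerical Results

The values below are evaluations of (2) and (8), not simulations.

### A. Equal Powers

For constant $\gamma$, the function $F_\alpha$ is strictly concave, so its minimum is at $0$ or $1$. The total SNR per sample is $\mathrm{SNR}=\alpha\gamma$. The fraction (8) falls from one to zero at

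$$p=\frac{N\ln(1+\mathrm{SNR})}{\ln N}.$$

Equivalently, the threshold SNR per sample for each component is $(N^{p/N}-1)/p$.

For comparison, an untapered bank facing the full interference meets condition (7) only when $\gamma>1+\mathrm{SNR}$, that is, when $\alpha<\mathrm{SNR}/(1+\mathrm{SNR})$. This load saturates, whereas the optimal load does not.

| Total SNR | 0 dB | 10 dB | 20 dB | 30 dB |
|---|---|---|---|---|
| Load allowed under full interference | 0.50 | 0.91 | 0.99 | 1.00 |
| Optimal load, approached by Algorithm 1 | 0.69 | 2.40 | 4.62 | 6.91 |

The slack at fixed $\kappa$ is explicit. For $\gamma>1$, let $\alpha^*$ be the positive root of $\alpha=\ln(1+\alpha\gamma)$. Algorithm 1 finds all but $o(p)$ components if $\alpha<(1-2\kappa)\alpha^*$. By (17) and (18) in Appendix D, no estimator does so if $\alpha>\alpha^*$.

### B. Two Power Levels

Let half of the components have $\gamma=2$ and half have $\gamma=20$. The candidate minima of $F_\alpha$ are $0$, $\ln(1+\alpha)-\alpha/2$ and $\ln(1+11\alpha)-\alpha$. In the limit (8), both halves are found up to $\alpha\approx2.51$. Only the strong half is found from there to $\alpha\approx4.43$, and neither half is found beyond.

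## VI. Conclusion

For dense random mixtures of unaliased chirps with small sweep, the acquisition threshold is set by the minimizer of $\ln(1+\alpha G(u))-\alpha u$. It contains no calibrated constant. Estimate-and-subtract approaches it for every bounded power profile when the components are removed from the band edge inward with matched tapers.

Three questions remain open. The first is whether the $O(\kappa)$ slack is a true computational gap. The second is whether the front survives when $\kappa$ decreases as a power of $N$. The third is what efficient estimators can achieve when the tracks wrap around the band, so that there is no edge.

## Appendix A: Proof of Lemma 1

Let $\pi_A$ and $P_A$ be the total mass and power of the active types. Since $\gamma$ is nondecreasing, $P_A\ge\bar\alpha[G(u_0+\pi_A/\bar\alpha)-G(u_0)]$. The minimizing property of $u_0$ therefore gives

$$\ln(1+P_A/\sigma_0^2)\ge(1+3\eta)\pi_A.\tag{9}$$

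Let $I_k(t)=\sum_{l\in A}P_l\mathbf 1\{\ell_l(t)<\ell_k(t)\}$. At each $t$, order the types by $\ell_k(t)$. Comparing a left Riemann sum of a decreasing function with its integral gives

$$\sum_{k\in A}\frac{P_k}{\sigma_0^2+I_k(t)}\ge\ln(1+P_A/\sigma_0^2).\tag{10}$$

Ties only increase the left side. This is the usual successive-cancellation sum, applied at each instant with that instant's order.

It remains to bound the near ties in (4). If the bins of $k$ and $l$ are $i\ge1$ apart, their slopes differ by $2\kappa i/M$. Then $|\ell_l-\ell_k|\le3\kappa/M$ on a set of times of measure at most $3/i$. Each bin has total power at most $\bar\alpha\gamma_+/M$. Hence

$$\int\bigl(\sigma_k^2-\sigma_0^2-I_k\bigr)dt\le\zeta_M:=\bar\alpha\gamma_+\frac{7+6\ln M}{M}.$$

The integrand is nonnegative and $\sigma_0^2\ge1$, so $W_k\ge\int(\sigma_0^2+I_k)^{-1}dt-\zeta_M$.

Take $M$ so large that $\gamma_+\zeta_M\le\eta$. Integrating (10), and using (9) and $P_A\le\gamma_+\pi_A$, we obtain

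$$\sum_{k\in A}P_kW_k\ge(1+2\eta)\pi_A.$$

Some $k$ therefore has $P_kW_k\ge(1+2\eta)\pi_k$. Since $P_k\le(1+\eta)\gamma_k\pi_k$, it has $\gamma_kW_k>1$. ∎

## Appendix B: Proof of Lemma 2

### A. Correlations

Write $r(\theta',\theta)=\langle\phi_{\theta'},\phi_\theta\rangle_g$ and $d=d(\theta,\theta')$.

**Lemma 3.** The following hold uniformly on $\Theta$.

(a) $|r|\le C(1+d)^{-1/2}$ and $\|\phi_\theta-\phi_{\theta'}\|_g\le Cd$.

(b) For each $\delta>0$ there is $c_0>0$ such that $|r|\le1-c_0$ when $d\ge\delta$ and $N$ is large.

(c) For fixed $h>0$, uniformly in $f\in[\kappa,1-\kappa]$,

$$N\int_f^{1-\kappa}|r((\nu',s'),\theta)|^2d\nu'\le\int g(t)^2\,\mathbf 1\{\nu+st\ge f+s't-h\}\,dt+o(1).$$

*Proof:* We use two bounds on $|\sum e^{j2\pi\psi(n)}|$ over an interval of length at most $N$ [21, Ch. 2]. It is at most $C/\lambda$ if $\psi'$ is monotone and stays at distance at least $\lambda$ from the integers. It is at most $C(N\lambda^{1/2}+\lambda^{-1/2})$ if $|\psi''|=\lambda>0$. Apply them on each step of $g$, with $\psi'$ the difference of the two instantaneous frequencies.

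(a) If $d=N|s-s'|$, the second bound with $\lambda=d/N^2$ gives $|r|\le Cd^{-1/2}$, because $d\le N$. Otherwise $d/(2N)\le|\psi'|\le1-\kappa$, and the first bound gives $|r|\le C/d$. Also $|r|\le1$. The norm bound holds because the phases differ by at most $Cd$.

(b) By (a), only bounded $d$ matters. There $r$ converges uniformly to $\int g(t)e^{j2\pi(\delta_1t+\delta_2t^2/2)}dt$, where $(\delta_1,\delta_2)$ is the offset in cells. This integral is continuous, and its modulus is below one at every nonzero offset.

(c) The times at which the indicator vanishes form an interval. On it, $h\le\psi'\le1-\kappa$ for all $\nu'\in[f,1-\kappa]$, so these times contribute $O(1/N)$ to $r$. For the remaining times, extend the integral over $\nu'$ to $[0,1]$ and apply Parseval's identity. The triangle inequality in $L^2$ finishes the proof. ∎

### B. The Far Field

Put $D=\Lambda^4$. Let $\mathcal N\subset\Theta$ have area $O(D^2)$ cells and contain all points of $\Theta$ within $D$ cells of $\theta$. Call a component *near* if $\theta_i\in\mathcal N$. The expected number of near components is $O(D^2/N)$.

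Condition on the indices and parameters of the near components. Let $X$ be the contribution of the noise and the other components to $\langle y^\circ,\phi_\theta\rangle_g$. For complex $\lambda$ with $|\lambda|\le C\Lambda$, we claim that

$$\mathbb E\bigl[e^{2\operatorname{Re}\bar\lambda X}\mid\text{near}\bigr]\le\exp\bigl\{(1+o(1))\,|\lambda|^2\,\mathbb E|\langle y^\circ,\phi_\theta\rangle_g|^2\bigr\}.\tag{11}$$

Indeed, the other components give independent terms $X_i$ with uniform phase, and $|X_i|\le C\Lambda^{-3/2}$ by Lemma 3(a). Averaging over the phase and using $|\lambda X_i|=o(1)$,

$$\mathbb Ee^{2\operatorname{Re}\bar\lambda X_i}\le\mathbb Ee^{|\lambda X_i|^2}\le e^{(1+o(1))|\lambda|^2\mathbb E|X_i|^2}.$$

Conditioning on $\theta_i\notin\mathcal N$ raises the second moment by a factor of at most $1+o(1)$. The noise term is Gaussian. Multiplying these bounds proves (11).

### C. A Duality Identity

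Let $\tilde y=y^\circ-\sum_i\beta_i\phi_{\theta_i}$. This is an ideal residual with smaller amplitudes, so it also satisfies (7). Put $U(\theta)=\langle\tilde y,\phi_\theta\rangle_g$, and let $H_T$ be the maximum of $|U|$ over the grid points of $T$.

Expanding the square in (3) shows that, up to a term independent of $c$,

$$J(c)=\tfrac12\Bigl\|e+\sum_i\beta_i\phi_{\theta_i}-\Phi c\Bigr\|_g^2+\sum_T\Delta_T(c),\tag{12}$$

where

$$\Delta_T(c)=\tau m_T+\tfrac12m_T^2+\tfrac12(H_T-\tau)_+^2-\operatorname{Re}\sum_{\theta\in T}c_\theta\overline{U(\theta)}.$$

Completing the square gives

$$\Delta_T(c)\ge\tfrac12\bigl(m_T-(H_T-\tau)_+\bigr)^2+\sum_{\theta\in T}|c_\theta|\bigl(H_T-|U(\theta)|\bigr)\ge0.\tag{13}$$

Let $c^\circ$ place each $\beta_i$ at the grid point $\tilde\theta_i$ of its tile nearest to $\theta_i$. The phases are independent, so Lemma 3(a) gives

$$\mathbb E\Bigl\|\sum_i\beta_i\phi_{\theta_i}-\Phi c^\circ\Bigr\|^2\le Cp\Lambda/R^2=o(N).$$

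We next prove that

$$\mathbb E\sum_T\Delta_T(c^\circ)=o(N).\tag{14}$$

Fix a tile $T$, and let $\mathcal N$ be its $D$-cell neighborhood in $\Theta$. Let $Z_T$ be the largest modulus of the far field of $\tilde y$ over the $O(R^4)$ grid points of $T$. Choose $v$ strictly between the two sides of (7).

Chernoff's bound from (11), applied in a sufficiently fine finite set of directions, gives conditionally on the near components

$$\Pr(Z_T>z)\le CR^4e^{-z\min(z,\Lambda)/v}.$$

Consequently, with the same conditioning,

$$\mathbb EZ_T^2\le C\ln\Lambda,\qquad \mathbb E(Z_T-z)_+^2\le CR^4e^{-z^2/v}\quad(0\le z\le\tau).\tag{15}$$

There are $O(N^2/R^2)$ tiles. We divide them into five classes.

1. *No near component.* Here $\Delta_T=\frac12(Z_T-\tau)_+^2$. The expected total is at most $N^{2-\chi/v}\Lambda^{O(1)}=o(N)$, because $\chi>v$. This case sets the threshold.

2. *A number $n_T\ge2$ of near components.* Here $\Delta_T\le C(n_T^2\Lambda+Z_T^2)$. Since $\mathbb E\,n_T(n_T-1)=O(D^4/N^2)$, the expected total is $\Lambda^{O(1)}$.

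3. *One near component, inside $T$.* If $\beta_i=0$, then $H_T\le\tau+Z_T$ and $\Delta_T\le Z_T^2/2$. Otherwise $|b_i-\beta_i|=\tau+|\beta_i|$. Then $H_T\le\tau+|\beta_i|+Z_T$ and $|U(\tilde\theta_i)-(b_i-\beta_i)|\le C+Z_T$. The terms of order $\Lambda$ in $\Delta_T$ cancel, leaving $\Delta_T\le|\beta_i|(C+2Z_T)+Z_T^2/2$. There are at most $p$ such tiles, so the expected total is $O(p\sqrt{\Lambda\ln\Lambda})=o(N)$.

4. *One near component, at distance at least $D_0$ from $T$.* By Lemma 3(a), the constant $D_0$ can be chosen so that this component contributes at most $\tau/2$ to $|U|$ on $T$. Then $\Delta_T\le\frac12(Z_T-\tau/2)_+^2$. The expected number of such tiles is at most $N\Lambda^{O(1)}$, so (15) gives a total of $o(N)$.

5. *One near component, outside $T$ but within $D_0$ of it.* The expected number of such tiles is $O(p/R)$, and each has conditional mean $O(\Lambda)$. The total is $O(N/R)$.

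This proves (14).

### D. Conclusions of the Lemma

By (6), $J(\hat c)$ exceeds $J(c^\circ)$ by at most a term of mean $o(N)$. Hence the right side of (12), evaluated at $\hat c$, has mean $o(N)$. All its terms are nonnegative, which proves (a).

Applying (13) to both $\hat c$ and $c^\circ$ gives

$$\mathbb E\sum_T\Bigl[\bigl(m_T(\hat c)-m_T(c^\circ)\bigr)^2+\sum_{\theta\in T}|\hat c_\theta|\bigl(H_T-|U(\theta)|\bigr)\Bigr]=o(p\Lambda).\tag{16}$$

Thus, in expectation, only $o(p)$ tiles contribute a fixed multiple of $\Lambda$ or more. A heavy tile with $m_T(c^\circ)=0$ contributes at least $\vartheta^2\Lambda$. This gives the first claim of (b).

By (15), all but $o(p)$ of the components in $Q$ are the only near component of their tile and have $Z_T\le\Lambda^{1/4}$. Take such a component with $|\beta_i|\ge2\vartheta\sqrt\Lambda$. If its tile is not heavy, the tile contributes at least $\vartheta^2\Lambda$ to (16).

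Suppose instead that the tile is heavy but its median is more than $\delta$ from $\theta_i$. Then at least half of its mass lies more than $\delta$ from $\theta_i$. At those points $H_T-|U|\ge c_0\tau/2$ for large $N$, by Lemma 3(b). The tile again contributes a fixed multiple of $\Lambda$. This proves (b). ∎

## Appendix C: Proof of Theorem 1

As $\eta\to0$, every limit point of $u_0$ minimizes $F_{\bar\alpha}$. Choose $\eta$ so that $(1+\alpha\gamma_+)(u_0-u_{\bar\alpha})\le\varepsilon/2$, and then choose $M$ by Lemma 1. This fixes finitely many rectangles and tapers.

Define the *ideal evolution* by replacing each fitted waveform in step 3 of Algorithm 1 with the waveform $\sum_i\beta_i\phi_{\theta_i}$ of Lemma 2. An ideal pass leaves the components outside $Q$ unchanged. Inside $Q$ it preserves phases and maps

$$|b|\longmapsto|b|-\frac{\tau_2(|b|-\tau_1)_+-\tau_1(|b|-\tau_2)_+}{\tau_2-\tau_1}.$$

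The result is $|b|$ for $|b|\le\tau_1$, is zero for $|b|\ge\tau_2$, and lies in $[0,|b|]$ in between. Ideal residuals are therefore mapped to ideal residuals.

Call a component *borderline* if $\gamma(u_i)\in(\gamma_k-\xi,\gamma_k)$ for some $k$. The probability $\omega(\xi)$ of this event tends to zero with $\xi$. In the ideal evolution, any other component is either untouched or removed entirely. If its rank exceeds $u_0$, it has been removed once the front of its type has passed it.

We check (7) before the pass (5). Let $\theta\in Q$, and let $s'$ lie in the bin of type $l$. The inequality $\nu+st\ge f_l+s't-h$ implies

$$\ell_l(t)\le\ell_k(t)+2h+\kappa/M\le\ell_k(t)+3\kappa/M.$$

Apply Lemma 3(c) to each active type. For borderline components and ranks at most $u_0$, bound the indicator by one. Adding the noise gives

$$\mathbb E|\langle y^\circ,\phi_\theta\rangle_g|^2\le\int g^2\sigma_k^2\,dt+\bar\alpha\gamma_+\omega(\xi)\int g^2dt+o(1).$$

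The first term equals $1/W_k<\gamma_k$. For sufficiently small $\xi$, the right side is therefore strictly below $\gamma_k-\xi$ in the limit, in every pass. So (7) holds at both thresholds.

Induction over the finitely many passes, using Lemma 2(a), now shows that the actual and ideal residuals always differ by $o(N)$ in mean square. At the end,

$$\alpha\,\mathbb E[\gamma B^2]\le\alpha G(u_0)+\alpha\gamma_+\omega(\xi),$$

which proves (iii) for small $\xi$.

Next apply Lemma 2(b) at level $\tau_1$, with $\vartheta\sqrt\Lambda=(\tau_2-\tau_1)/4$. With $o(p)$ exceptions, each nonborderline component removed in a pass receives its own entry, within $\delta$ cells. All but $o(p)$ of the remaining entries come from tiles that contain a borderline component. A component lies in the rectangles of at most $K$ passes, so these entries number at most $K\omega(\xi)p$ in expectation. Truncation to $N$ entries occurs with probability $O(p/N)=o(1)$. Decreasing $\xi$ proves (i) and (ii).

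Finally, suppose $\gamma$ takes finitely many values and $u_{\bar\alpha}=0$. Then $F_{\bar\alpha}$ is positive on $(0,1]$ and concave near zero, so $\inf_{u>0}F_{\bar\alpha}(u)/u>0$. Thus $u_0=0$ for small $\eta$, and $\omega(\xi)=0$ for small $\xi$. ∎

## Appendix D: Proof of Theorem 2

The proof shows that, below the cutoff, matched filtering already accounts for almost all the information that the record holds about a component. Listing the component would require more.

*Step 1: general bounds.* Let $X_i=(\theta_i,a_i)$ and $x_k=w+\sum_{i\le k}a_i\phi_{\theta_i}$. With $\mathsf h$ denoting differential entropy, put

$$\mathcal I_k=I(X_1,\dots,X_k;x_k)=\mathsf h(x_k)-\mathsf h(w).$$

Then $\mathcal I_k-\mathcal I_{k-1}=I(X_1;x_k)$, which is nonincreasing in $k$ by data processing. The Gaussian entropy bound gives

$$\mathcal I_p\le N\ln(1+\alpha G(1))+o(N).\tag{17}$$

We use the Donsker–Varadhan inequality $I(X_1;x)\ge\mathbb Ef-\ln\mathbb E_0e^f$. Here $f$ may depend on $X_1$, $x$ and the list, and under $\mathbb E_0$ the variable $X_1$ is replaced by an independent copy.

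Let $\mathcal F$ be the event that $\theta_1$ is within one cell of the list. The list has at most $N$ entries, so $\Pr_0(\mathcal F)\le C/N$. Taking $e^f=1+N\mathbf 1_{\mathcal F}$ gives $I(X_1;x)\ge\Lambda\Pr(\mathcal F)-C$. The same holds for each component, and the components are independent. Therefore

$$\mathcal I_p\ge\Lambda\,\mathbb E[\text{number found to accuracy one}]-Cp.\tag{18}$$

*Step 2: reduction.* If $u_\alpha=0$, there is nothing to prove. Otherwise reveal all components of rank at least $u_\alpha$. With probability tending to one, $(\alpha u_\alpha+o(1))N/\Lambda$ components remain. Given their indices, they follow Assumption 1 with load $\alpha u_\alpha$ and profile $u\mapsto\gamma(u_\alpha u)$.

The function (2) for this model is $u\mapsto F_\alpha(u_\alpha u)$, and the revealed components act only as independent randomization. We may therefore assume that the unique minimizer of $F_\alpha$ is $1$.

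*Step 3: a lower bound on the total information.* This is an area argument in the spirit of [23] and [16]. Fix $0<\alpha'<\alpha$, and put $p'=\lfloor\alpha'N/\Lambda\rfloor$ and $\bar\alpha'=\alpha'/(1-2\kappa)$. We claim that

$$\liminf_N\mathcal I_{p'}/N\ge\alpha'+\min F_{\bar\alpha'}.\tag{19}$$

Let $S=\sum_{i\le p'}a_i\phi_{\theta_i}$. For $z\ge1$, the observation $\sqrt zS+w$ follows our model with profile $z\gamma$. Its mutual information $\mathcal I(z)$ satisfies $\mathcal I'(z)=\operatorname{mmse}(z)$, the least mean-squared error in estimating $S$ [22]. Define

$$\Psi(z)=\min_u\bigl[\ln(1+z\bar\alpha'G(u))-\bar\alpha'u\bigr].$$

Let $u(z)$ be the largest minimizer, and put $P=\bar\alpha'G(u(z))$. The function $\Psi$ is concave, and $\Psi'=P/(1+zP)$ wherever the derivative exists.

Let $y$ be the residual of Theorem 1(iii), with arbitrarily small tolerance $\varepsilon'$. Estimating $w$ by $y/(1+zP)$ has mean-squared error at most $N[zP/(1+zP)+\varepsilon'+o(1)]$. Subtracting this estimate from the observation and dividing by $\sqrt z$ estimates $S$. Hence

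$$\limsup_N\operatorname{mmse}(z)/N\le\Psi'(z)\quad\text{for almost every }z.$$

Choose $z_0\ge1$ with $\ln(1+z_0\bar\alpha'\gamma_-)>\bar\alpha'$. By concavity of the logarithm, $u(z_0)=0$ and $\Psi(z_0)=0$. Theorem 1(i) and (18) then give $\mathcal I(z_0)\ge(\alpha'-o(1))N$. Since $\operatorname{mmse}(z)/N$ is bounded, the reverse Fatou lemma gives

$$\liminf_N\mathcal I(1)/N\ge\alpha'-\int_1^{z_0}\Psi'(z)\,dz=\alpha'+\Psi(1).$$

This is (19).

*Step 4: an upper bound for one component.* The increments of $\mathcal I_k$ are nonincreasing, so (17) and (19) imply

$$\limsup_N\frac{I(X_1;x)}{\Lambda}\le\frac{\alpha-\alpha'+F_\alpha(1)-\min F_{\bar\alpha'}}{\alpha-\alpha'}.$$

Let $u'$ minimize $F_{\alpha'}$, and note that $F_\alpha(1)\le F_\alpha(u')$. As $\kappa\to0$, the limit of the right side is therefore at most

$$1+\frac{F_\alpha(u')-F_{\alpha'}(u')}{\alpha-\alpha'}\le1-u'+\frac{G(u')}{1+\alpha'G(u')}.$$

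As $\alpha'\uparrow\alpha$, uniqueness of the minimizer gives $u'\to1$. With $\sigma^2=1+\alpha G(1)$, we conclude that

$$\limsup_{\kappa\to0}\ \limsup_N\frac{I(X_1;x)}{\Lambda}\le\frac{G(1)}{\sigma^2}.\tag{20}$$

*Step 5: a lower bound for one component.* First, $\gamma(u)<\sigma^2$ for every $u<1$. Otherwise $F_\alpha'=\alpha[\gamma/(1+\alpha G)-1]$ would be positive almost everywhere on $(u,1)$, and $1$ would not be the minimizer.

Put $\bar\sigma^2=1+\bar\alpha G(1)$, and take

$$\mathcal L=\frac{2\operatorname{Re}\bigl(\bar a_1\langle x,\phi_{\theta_1}\rangle\bigr)-|a_1|^2}{\bar\sigma^2},\qquad e^f=e^{\min(\mathcal L,\Lambda)}+N\mathbf 1_{\mathcal F}.$$

Under $\mathbb E_0$, some component of $x$ lies within $D$ cells of $\theta_1$ with probability $O(D^2/N)$. That event contributes $O(D^2)$ to the mean of the first term. On its complement, apply (11) with $g=1$ and $\lambda=a_1/\bar\sigma^2$. The variance is at most $\bar\sigma^2+o(1)$ by Lemma 3(c), so the contribution is $e^{o(\Lambda)}$. The second term has mean $O(1)$. Thus $\ln\mathbb E_0e^f\le o(\Lambda)$.

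Under the true law, $\langle x,\phi_{\theta_1}\rangle-a_1$ has bounded variance. Hence $\mathcal L/\Lambda-\gamma(u_1)/\bar\sigma^2\to0$ in mean square. Also $f\ge\min(\mathcal L,\Lambda)$ always, and $f\ge\Lambda$ on $\mathcal F$. Therefore

$$\frac{I(X_1;x)}{\Lambda}\ge\frac{G(1)}{\bar\sigma^2}+\mathbb E\Bigl[\Bigl(1-\frac{\gamma(u_1)}{\sigma^2}\Bigr)\mathbf 1_{\mathcal F}\Bigr]-o(1).$$

As $\kappa\to0$, $\bar\sigma\to\sigma$. Comparison with (20) shows that the last expectation tends to zero in the iterated limit, uniformly over estimators. Its weight is bounded below by a positive constant on $\{u_1\le1-\varepsilon/2\}$. Hence $\Pr(\mathcal F)\le3\varepsilon/4$ for small $\kappa$ and large $N$. The same bound holds for every component, which proves the theorem. ∎

## Appendix E: Proof of Theorem 3

Write $a=a_1$, $\phi=\phi_{\theta_1}$ and $x'=x-a\phi$. By Theorem 1, the nearest list entry is within half a cell of $\theta_1$ with probability tending to one. Vector error terms below are measured in Euclidean norm.

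*Step 1: the local peak.* For a vector $v$ independent of $\theta_1$ and a fixed sequence $q$, Parseval's identity in $\nu_1$ gives

$$\mathbb E|\langle v,q\phi\rangle|^2\le2\max_n|q_n|^2\ \mathbb E\|v\|^2/N.\tag{21}$$

Let $\phi_\delta=\phi\,e^{j2\pi(\delta_1t+\delta_2t^2/2)}$ be the atom displaced by $\delta\in[-2,2]^2$ cells. Expand the exponential in powers of $t$ and apply (21) termwise. It follows that $\langle v,\phi_\delta\rangle$ and its first two derivatives in $\delta$ are uniformly $O_P((\mathbb E\|v\|^2/N)^{1/2})$.

Now let $y=a\phi+v$ for any $v$ for which these quantities are $O_P(1)$. Let $q^{(1)}$ and $q^{(2)}$ be $t$ and $t^2/2$ with their sample means removed. Put

$$\zeta_k=\operatorname{Re}\Bigl(\frac{\bar a}{|a|}\langle v,j2\pi q^{(k)}\phi\rangle\Bigr),\qquad \Omega=4\pi^2\operatorname{diag}\bigl(\tfrac1{12},\tfrac1{720}\bigr).$$

Taylor's formula gives

$$|\langle y,\phi_\delta\rangle|^2-|\langle y,\phi\rangle|^2=-|a|^2\bigl(1-|\langle\phi,\phi_\delta\rangle|^2\bigr)+2|a|\,\delta^{\mathsf T}\zeta+O_P\bigl(|a||\delta|^2+|\delta|\bigr).$$

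Here $1-|\langle\phi,\phi_\delta\rangle|^2=(1+o(1)+O(|\delta|))\,\delta^{\mathsf T}\Omega\delta$. By the argument of Lemma 3(b), it is at least $c_0|\delta|^2$ on the whole square.

The grid spacing $1/R$ is $o(1/|a|)$. Comparison with the grid point nearest to zero shows that the peak has $\hat\delta=O_P(1/|a|)$. Comparison with the grid point nearest to $\Omega^{-1}\zeta/|a|$ then gives

$$|a|\hat\delta=\Omega^{-1}\zeta+o_P(1).\tag{22}$$

Apply this with $v=x'$. It gives $\check a-a=O_P(1)$, and expanding $\phi_{\check\theta}$ to first order gives

$$x-\check a\phi_{\check\theta}=x'+\psi+o_P(1),\tag{23}$$

where $\psi$ lies in $\mathcal E=\operatorname{span}_{\mathbb C}(\phi,t\phi,t^2\phi)$ and $\|\psi\|=O_P(1)$.

*Step 2: the subtracted waveform has a small Jacobian.* Let $\mathcal S(\cdot)$ be the total waveform that Algorithm 1 subtracts when its fits are exact. The map from an input $y$ to its fitted waveform $z=\Phi c$ is the proximal map of a convex function in the inner product $\operatorname{Re}\langle\cdot,\cdot\rangle_g$. It therefore satisfies

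$$\|z-z'\|_g^2\le\operatorname{Re}\langle z-z',y-y'\rangle_g.\tag{24}$$

In particular, $\mathcal S$ is Lipschitz with a constant independent of $N$.

Run the algorithm on $x'$. Regard the input $y$ and output $z$ of each fit as Lipschitz functions of $w\in\mathbb R^{2N}$, with Jacobians $\partial y$ and $\partial z$. Differentiate (24) and sum over a $g$-orthonormal basis. In the corresponding Hilbert–Schmidt norm, almost everywhere,

$$\|\partial z\|^2\le\operatorname{tr}\partial z+\|\partial z\|\,\|\partial y-I\|,$$

and hence $\|\partial z\|^2\le2\operatorname{tr}\partial z+\|\partial y-I\|^2$.

The waveform $\sum_i\beta_i\phi_{\theta_i}$ is independent of $w$. Gaussian integration by parts and Lemma 2(a) therefore give

$$\mathbb E\operatorname{tr}\partial z=2\,\mathbb E\operatorname{Re}\Bigl\langle z-\sum_i\beta_i\phi_{\theta_i},\,w\Bigr\rangle=o(N).$$

The matrix $\partial y-I$ is a fixed linear combination of the Jacobians of earlier fits, and the finitely many weighted norms are equivalent. Induction over the passes yields

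$$\mathbb E\|\partial\mathcal S(x')\|_{\mathrm{HS}}^2=o(N).\tag{25}$$

*Step 3: insensitivity along $\mathcal E$.* The space $\mathcal E$ has a real orthonormal basis of six vectors $q\phi$, with bounded sequences $q$ that do not depend on $\theta_1$. Since $x'$ is independent of $\theta_1$, we may apply (21) to each row of $\partial\mathcal S(x')$. By (25), the restriction of this Jacobian to $\mathcal E$ has mean-square norm $o(1)$.

Condition on all components and on the part of $w$ orthogonal to $\mathcal E$. What remains of $w$ is a six-dimensional Gaussian vector with covariance $I/2$. By the Gaussian Poincaré inequality, the conditional variance of $\mathcal S(x')$ tends to zero in mean.

Suppose a uniformly Lipschitz function of this Gaussian vector differs from its mean by $\epsilon$ at a point of a fixed ball. Then it differs by $\epsilon/2$ on a neighborhood whose Gaussian measure is bounded below, so its variance is bounded below. Thus $\mathcal S$ is uniformly within $o_P(1)$ of its conditional mean on every fixed ball. It follows that

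$$\mathcal S(x'+\psi)=\mathcal S(x')+o_P(1),$$

although $\psi$ depends on the data.

*Step 4: conclusion.* For an exact minimizer $c^*$, we have $J(c)-\min J\ge\frac12\|\Phi c-\Phi c^*\|_g^2$. By (6) with $k=R^2N$, each computed waveform in the fine stage is within $o_P(1)$ of the exact one for the same input. Together with (23), Lipschitz continuity and Step 3, this gives

$$x-\hat S=a\phi+w+e+o_P(1),\qquad e=x'-\mathcal S(x')-w.$$

The vector $e$ is independent of $\theta_1$. The proof of Theorem 1(iii) covers exact fits, so $\mathbb E\|e\|^2=o(N)$. By Step 1, its contribution to $\zeta$ is $o_P(1)$.

The contribution of $w$ to $\zeta$ is Gaussian with covariance $\Omega/2+o(1)$. By (22), $|a|\hat\delta$ converges in distribution to a centered Gaussian vector with covariance

$$\tfrac12\Omega^{-1}=\operatorname{diag}\Bigl(\frac{3}{2\pi^2},\frac{90}{\pi^2}\Bigr).$$

Since $\hat\delta=(N(\hat\nu-\nu_1),\,N^2(\hat\mu-\mu_1))$, this is the assertion. ∎
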